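# Admissible local models for locally parametric density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-parameter locally parametric density estimator has the variance of the kernel estimator and a bias that depends on the local model. We compare location–scale equivariant models by the leading term of their integrated squared bias, over all densities on the line with square integrable second derivative. Within a class defined by continuity and a growth bound, a model is admissible if and only if its mass is at most one and its tails pass an explicit test. The kernel and local log-linear estimators are therefore inadmissible.

The running beta model with shape $(1-z^2)_+^k$ beats the kernel estimator at every such density if and only if $1\le k\le3$, and is admissible if and only if $k\ge3/2$. The running normal beats the local log-linear model at every such density. With a normal kernel, a bandwidth of order $n^{-1/5}$ and a safeguard on the fitted scale, these improvements hold for the exact mean integrated squared error, at each fixed density and for all large $n$. In two or more dimensions, a smooth spherical model can dominate the kernel estimator in integrated squared bias only if its shape solves a Lane–Emden equation.

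**Key words:** *admissibility, bias reduction, density estimation, local likelihood, local modelling, running normal, Stein phenomenon*

## 1. Introduction and summary

Suppose $X_1,\ldots,X_n$ is a random sample from a density $f$. Write $\tilde f(x)=n^{-1}\sum_iK_h(X_i-x)$ for the kernel estimator, where $K_h(z)=h^{-1}K(z/h)$ and $K$ is a symmetric density of unit variance. Hjort and Jones (1996) fit a parametric family in a kernel window around each $x$ and report $\hat f(x)=f(x,\hat\theta(x))$. With two parameters, their preferred case, the approximate mean integrated squared error (mise) is

$$\tfrac14h^4\int\{f''(x)-f_0''(x)\}^2\,dx+(nh)^{-1}\int K^2. \tag{1.1}$$

Here $f_0''(x)$ is the curvature of the member of the family that shares the level and slope of $f$ at $x$. For $\tilde f$ itself, $f_0''=0$.

Their Section 8.2 concludes that $\hat f$ improves on $\tilde f$ in a neighbourhood of the family used. One might then regard each local model as a bet, which pays at some densities and loses at others. We ask whether this is so. Can the neighbourhood contain every density? And which local models cannot be improved everywhere?

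### 1.1. The role of total mass

Since the model is only used in a shrinking window, it would seem irrelevant whether its members integrate to one. In fact their mass largely decides admissibility. A model of mass greater than one can be improved at every $f$. A model of mass at most one is admissible unless it falls to zero too abruptly. For the family with shape proportional to $(1-z^2)_+^k$ the outcome is as follows.

| Exponent | Better than $\tilde f$ at every $f$ | Admissible |
|---|---|---|
| $0<k<1$ | no | no |
| $1\le k<3/2$ | yes | no |
| $3/2\le k\le3$ | yes | yes |
| $k>3$, and the normal | no | yes |

Thus a running biweight or triweight density is an admissible improvement on the kernel estimator.

Section 2 develops a risk identity and an inequality expressing that $f$ has unit mass. Section 3 characterises admissibility, and Section 4 treats particular families. Section 5 proves that (1.1) describes the mise of actual estimators on the whole line. Section 6 concerns higher dimensions, and two technical arguments are deferred to Section 7.

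### 1.2. Related work

Local log-polynomial fitting is due to Loader (1996). Broader classes of local methods are analysed by Eguchi and Copas (1998), Park, Kim and Jones (2002) and Strähl, Ziegel and Dümbgen (2018). Hjort and Glad (1995) and Naito (2004) study corrections of a parametric start, and compare them with $\tilde f$ on lists of test densities. Cline (1988) treats admissibility of the kernel within the class of kernel estimators.

The closest work is that of Hall and Tao (2002). They show that the local log-linear estimator has larger integrated squared bias than $\tilde f$, by a factor of up to four. That compares two particular models; we decide admissibility for the whole class, and find that neither of those two is admissible.

Several tools are borrowed. Comparing risks by partial integration follows Stein (1981). The sufficiency proof in Section 3 is modelled on Blyth (1951), and the tail test resembles that of Brown (1971). Inequality (2.3) is known, see Bernis (1996), and (2.7) belongs to the family of sharp inequalities of Sz.-Nagy (1941).

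## 2. Local models as curvature rules

Let $\mathcal F$ be the class of densities with a weak second derivative in $L^2(\mathbb R)$. For these, $f$ and $f'$ are continuous and vanish at infinity. Integrands involving $1/f$ are set to zero where $f=0$; on that set $f'=0$, and $f''=0$ almost everywhere. We use $C$ and $c$ for positive constants that may change from line to line.

### 2.1. The rule and its mass

Put $s_f=(1/f)'=-f'/f^2$. Consider the model $\sigma^{-1}g((t-\mu)/\sigma)$, where $g$ is positive and twice continuously differentiable on an open interval, and $s_g$ maps this interval onto $\mathbb R$ with positive derivative. With $z=(x-\mu)/\sigma$, matching level and slope means $s_g(z)=s_f(x)$ and $\sigma=g(z)/f(x)$. Hence

$$f_0''=f^3\gamma(s_f),\qquad\text{where }\gamma(s_g)=g''/g^3. \tag{2.1}$$

The form $f^3\gamma(s_f)$ arises for any model that is closed under location and scale changes and has just one member with a given level and slope at a point. Straight lines, which yield $\tilde f$, have $\gamma=0$. The log-linear model has $\gamma(s)=s^2$.

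We define a *rule* to be any continuous function $\gamma$ with $|\gamma(s)|\le C(1+s^2)$. Its risk is

$$R(\gamma,f)=\int\{f''-f^3\gamma(s_f)\}^2\,dx.$$

A rule is *admissible* if no rule has risk at most as large throughout $\mathcal F$ and smaller somewhere.

Put $\kappa(s)=2s^2-\gamma(s)$, and define the *mass* of the rule by

$$M=\int\frac{ds}{\max\{\kappa(s),0\}}\in(0,\infty]. \tag{2.2}$$

For the model (2.1) we have $\kappa(s_g)=s_g'/g$, so $ds/\kappa=g\,dz$ and $M=\int g$.

For integrable $\rho\ge0$ we also write

$$J_\rho(s)=\exp\Bigl\{-5\int_0^st\rho(t)\,dt\Bigr\}.$$

For the model (2.1), $J_{1/\kappa}(s_g)=(g/\max g)^5$.

### 2.2. A risk identity

**Lemma 1.** *Every $f\in\mathcal F$ satisfies*

$$\int f'^4/f^2\le9\int f''^2, \tag{2.3}$$

*so all risks are finite. If $\gamma$ and $\gamma-\delta$ are rules and $\Delta(s)=\int_0^s\delta$, then*

$$R(\gamma-\delta,f)-R(\gamma,f)=\int f^6\Lambda(s_f)\,dx,\qquad\Lambda=\delta^2+2\kappa\delta-10s\Delta. \tag{2.4}$$

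*Proof.* Work on one component of $\{f>0\}$. Both $f$ and $f'$ tend to zero at its ends, and we first show that $|f'|^3/f$ does too. Where $f'\ne0$, apply Taylor's formula to $f(x+t)\ge0$ with $t=-2f(x)/f'(x)$. This gives

$$|f'(x)|^3/f(x)\le8\Bigl|\int_x^{x+t}f''^2\Bigr|.$$

If the left side stayed above $\varepsilon$ along a sequence approaching an end, then $|t|\le2f'^2/\varepsilon\to0$. The right side would tend to zero, a contradiction.

Now integrate $(f'^3/f)'=3f'^2f''/f-f'^4/f^2$ over compact subintervals, use Cauchy–Schwarz, and let the subintervals grow. Summing over components gives (2.3).

Next, with $s=s_f$,

$$\{f^5\Delta(s)\}'=f^6\{2s^2\delta(s)-5s\Delta(s)\}-f^3f''\delta(s).$$

The boundary terms vanish because $|f^5\Delta(s)|\le C(f^5+|f'|^3/f)$. Thus $\int f^3f''\delta=\int f^6(2s^2\delta-5s\Delta)$, and expanding the square in $R(\gamma-\delta,f)$ gives (2.4). ∎

### 2.3. What unit mass implies

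The risk difference (2.4) does not involve $f''$. The following inequality lets us bound it using only $\int f=1$.

**Lemma 2.** *Let $\rho\ge0$ be continuous and integrable, and put*

$$D(s)=\int_0^s\rho/J_\rho,\qquad B_\rho(s)=5sD(s)-1/J_\rho(s). \tag{2.5}$$

*Then every $f\in\mathcal F$ satisfies*

$$\int f^6B_\rho(s_f)\,dx\ge\Bigl(\int\rho-1\Bigr)\max f^5. \tag{2.6}$$

*Proof.* Since $B_\rho'=5D$, the function $B_\rho$ is convex with minimum $-1$. In particular the integral is well defined. The tangent at $r$ gives

$$B_\rho(s)\ge5sD(r)-1/J_\rho(r).$$

Let $f$ attain its maximum $m$ at $x_0$, and put $w=(f/m)^5$. Fix $A>0$. For $v\in[0,1]$, let $r(v)$ be the largest $r\in[0,A]$ with $J_\rho(r)\ge v$. Using the tangent at $r(w(x))$, and $5f^6s_f=-m^5w'$, we obtain

$$m^{-5}f^6B_\rho(s_f)\ge-w'D(r(w))-f.$$

On $[x_0,\infty)$ the function $w$ passes from 1 to 0. Whether or not it is monotone, the first term on the right integrates to $\int_0^1D(r(v))\,dv$. For $t\in[0,A]$ we have $r(v)\ge t$ exactly when $v\le J_\rho(t)$, so this integral equals $\int_0^A\rho$. Add the mirror image inequality on $(-\infty,x_0]$ and let $A\to\infty$. ∎

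For example, the Cauchy density $\rho$ with scale $2\pi/5$ has $B_\rho(s)=25s^2/(4\pi^2)-1$. Therefore

$$4\pi^2\int f^6\le25\int f^6s_f^2. \tag{2.7}$$

## 3. Admissibility

When $M<\infty$, the function $\kappa$ is nonnegative, and positive almost everywhere. In that case put $J=J_{1/\kappa}$ and

$$q(s)=\frac{|s|}{\kappa(s)^2J(s)},\qquad Q(s)=\frac{s^2}{\kappa(s)^3J(s)}, \tag{3.1}$$

both being infinite at zeros of $\kappa$. Call the right tail *abrupt* if, on some half-line $[a,\infty)$, $q$ is bounded and $Q$ is integrable. The left tail is treated likewise.

**Theorem 1.** *A rule is admissible if and only if $M\le1$ and neither tail is abrupt. For each inadmissible rule there is a rule with strictly smaller risk at every $f\in\mathcal F$.*

The proof occupies the rest of this section.

### 3.1. Mass greater than one

Suppose $M>1$. Take $\rho=\zeta/\max(\kappa,\varepsilon)$, where $0\le\zeta\le1$ is continuous and compactly supported. By monotone convergence we can arrange that $\int\rho>1$.

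Put $\delta=t\rho/J_\rho$ with $t>0$. Since $\kappa\rho\le1$, we have $\Lambda\le\delta^2-2tB_\rho$. Lemma 2 and $\int f^6\le\max f^5$ now give

$$R(\gamma-\delta,f)-R(\gamma,f)\le\Bigl\{t^2\max(\rho/J_\rho)^2-2t\Bigl(\int\rho-1\Bigr)\Bigr\}\max f^5.$$

This is negative for small $t$, chosen independently of $f$.

### 3.2. An abrupt tail

Suppose $M\le1$ and the right tail is abrupt, with $a>0$. Let $\zeta(s)=\min\{1,(s-a)_+\}$. Put $\psi(s)=\int_a^s\zeta Q$ for $s\ge a$, and $\psi=0$ otherwise. Take $\Delta=-t\psi/J$ with $t>0$. For $s>a$,

$$\delta=-\frac tJ\Bigl(\psi'+\frac{5s\psi}{\kappa}\Bigr),\qquad\Lambda=\delta^2-\frac{2t\kappa\psi'}J.$$

We have $\psi'=\zeta qs/\kappa$ and $\psi\le\zeta\int_a^\infty Q$. Hence

$$|\delta|\le Ct\zeta s/(\kappa J)=Ct\zeta q\kappa=O(s^2),$$

so $\gamma-\delta$ is a rule. Moreover

$$\Lambda\le t\zeta s^2(\kappa J)^{-2}(C^2t-2).$$

For small $t$, then, $\Lambda$ is negative on $(a,\infty)$ and zero elsewhere. Every $f\in\mathcal F$ has $s_f>a$ on a nonempty open set. Otherwise $1/f$ would grow at most linearly to the right of a mode, and $f$ would not be integrable. The improvement is therefore strict at every $f$.

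### 3.3. Sufficiency

Suppose that $M\le1$, that neither tail is abrupt, and that $R(\gamma-\delta,f)\le R(\gamma,f)$ throughout $\mathcal F$. We show that $\delta=0$.

Section 7.1 proves that the assumed risk inequality implies

$$\int\Lambda\rho J_\rho\,ds\le0\quad\text{whenever }\rho>0\text{ a.e.},\ \int\rho\le1,\ \int s^2J_\rho<\infty. \tag{3.2}$$

For such $\rho$ we have $5s\rho J_\rho=-J_\rho'$ and $J_\rho(\pm\infty)=0$. Fubini's theorem gives

$$\int s^4\rho J_\rho=\tfrac35\int s^2J_\rho<\infty,\qquad\int5s\Delta\rho J_\rho=\int\delta J_\rho.$$

So (3.2) says that $\int\delta^2\rho J_\rho\le-2\int\delta(\kappa\rho-1)J_\rho$, and by Cauchy–Schwarz

$$\int\delta^2\rho J_\rho\le4\int(\kappa\rho-1)^2J_\rho/\rho. \tag{3.3}$$

We shall approximate $1/\kappa$ by permitted functions $\rho$ for which the right side tends to zero.

For each large $a$ we construct a locally Lipschitz function $\chi$, equal to one on $[-a,a]$. On $[a,\infty)$ let $\chi=\max(\chi_0,s^{-2})$, where $\chi_0$ is nonincreasing and passes from one to zero as follows.

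- If $q$ is unbounded on every right half-line, continuity of $1/q$ provides a bounded interval in $[a,\infty)$ on which $q\ge a$. Let $\chi_0$ fall linearly across it. Then $\int|\chi_0'|/q\le1/a$.
- Otherwise, for large $a$, $Q$ is continuous on $[a,\infty)$ with infinite integral. Take $\chi_0(s)=(1-a^{-1}\int_a^sQ)_+$. Then $\int\chi_0'^2/Q=1/a$.

Do the same on the left, and put $\xi=-2\chi'/(5s\chi)\ge0$. Almost everywhere on $\{\chi=s^{-2}\}$ we have $\chi'^2/Q\le Cs^{-2}$, because $J\le1$ and $\kappa\le Cs^2$. Consequently

$$\int\min(\kappa^3\xi^2,\kappa^2\xi)J\chi^2\le\int_{|s|>a}\min\Bigl(\frac{\chi'^2}Q,\frac{|\chi'|}q\Bigr)\le\frac Ca. \tag{3.4}$$

The lower bound $\chi\ge s^{-2}$ also controls the mass of $\xi$. By partial integration,

$$\int\xi=\tfrac25\int_{|s|>a}s^{-2}\log(1/\chi)\,ds\le Ca^{-1}\log a.$$

Now let

$$\rho=\frac{1-t\,1_{[-1,1]}}{\kappa}+\xi,\qquad t=\int\xi\Big/\int_{-1}^1\frac{ds}\kappa.$$

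Then $t\to0$ as $a\to\infty$, while $\int\rho=M\le1$ and $J\chi^2\le J_\rho\le e^{5t}J\chi^2$. In particular $J_\rho=O(s^{-4})$, so $\rho$ is permitted in (3.2).

The interval $[-1,1]$ contributes $O(t^2)$ to the right side of (3.3). Elsewhere $(\kappa\rho-1)^2/\rho\le\min(\kappa^3\xi^2,\kappa^2\xi)$, and (3.4) applies. So the right side tends to zero. Since $\rho J_\rho\to J/\kappa$ almost everywhere, Fatou's lemma gives $\int\delta^2J/\kappa=0$. Hence $\delta=0$. ∎

## 4. Special cases

Comparison with the kernel estimator uses the following case of (2.4):

$$R(\gamma,f)-R(0,f)=\int f^6\Lambda(s_f),\qquad\Lambda=\gamma^2-4s^2\gamma+10s\int_0^s\gamma. \tag{4.1}$$

### 4.1. Linear, log-linear and power models

The model $(a+bt)^k$ has $\gamma=\tau s^2$ with $\tau=1-1/k$, and the log-linear model has $\tau=1$. All these rules have $M=\infty$, so none is admissible. By (4.1),

$$R(\tau s^2,f)=R(0,f)+\tau(\tau-\tfrac23)\int f'^4/f^2. \tag{4.2}$$

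For $\tau=1$, this and (2.3) give the bounds of Hall and Tao (2002). For $0<\tau<2/3$ the same calculation already yields improvements on $\tilde f$, though inadmissible ones.

These rules also govern how other models treat a narrow spike of small mass. Suppose $\gamma(s)/s^2\to\tau$ as $|s|\to\infty$. Then, for each compactly supported $f\in\mathcal F$,

$$\sup_{f_*\in\mathcal F}\frac{R(\gamma,f_*)}{R(0,f_*)}\ge\frac{R(\tau s^2,f)}{R(0,f)}. \tag{4.3}$$

To see this, let $f_*$ be $\varepsilon f$ plus a disjointly supported smooth bump of fixed shape, mass $1-\varepsilon$ and width $1/\varepsilon$. The bump contributes $O(\varepsilon^5)$ to either risk. The spike contributes $\varepsilon^2\int\{f''-f^3\varepsilon^2\gamma(s_f/\varepsilon)\}^2$ to the numerator and $\varepsilon^2R(0,f)$ to the denominator. Dominated convergence gives (4.3).

### 4.2. A running beta density

**Theorem 2.** *Let $\gamma_k$ be the rule of the probability density $g(z)=c_k(1-z^2)_+^k$, where $k>0$. If $1\le k\le3$, then $R(\gamma_k,f)<R(0,f)$ for every $f\in\mathcal F$. For any other $k$, the reverse strict inequality holds for some $f\in\mathcal F$. The rule is admissible if and only if $k\ge3/2$.*

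*Proof.* By symmetry take $0<z<1$, and write $y=z^2$ and $w=1-y$. Then

$$s=\frac{2kz}{c_kw^{k+1}},\qquad\frac{ds}{dz}=\frac{2k\{1+(2k+1)y\}}{c_kw^{k+2}},\qquad\gamma_k=\frac{2k\{(2k-1)y-1\}}{c_k^2w^{2k+2}}.$$

Thus $\gamma_k/s^2\to1-1/k$, and (4.2)–(4.3) dispose of $k<1$ and $k>3$.

For admissibility, note that $M=1$. In the tails $\kappa\asymp s^2$ and $J=w^{5k}\asymp s^{-5k/(k+1)}$. Hence $q\asymp s^{5k/(k+1)-3}$ and $Q\asymp q/s$. The tails are abrupt exactly when $k<3/2$, and Theorem 1 applies.

Now let $1\le k\le3$. The functions $T_m=\int_0^z(1-t^2)^{-m}dt$ are increasing and convex in $m$, and satisfy

$$2mT_{m+1}=zw^{-m}+(2m-1)T_m. \tag{4.4}$$

Put $\beta=(2k+1)/(3k+2)\ge3/5$. We have $\int_0^s\gamma_k=4k^2c_k^{-3}H$, where, using (4.4) twice,

$$\begin{aligned}H&=(4k^2-4)T_{3k+4}-(8k^2-4)T_{3k+3}+(4k^2-1)T_{3k+2}\\&=\tfrac23(k-1)zw^{-3k-3}-(k-\tfrac13)\beta zw^{-3k-2}-\beta T_{3k+2}.\end{aligned}$$

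We apply Lemma 2 with the model's own $\rho=1/\kappa$. This has unit mass, and

$$B_\rho=10kzw^{-k-1}T_{4k}-w^{-5k}.$$

With $\Lambda$ as in (4.1), put $N=w^{4k+4}\{\Lambda/\gamma_k(0)^2+B_\rho\}$. Substitution gives

$$N=w^2-w^{4-k}-\frac{8(k^2-1)}{3k+2}yw-\tfrac43(k-1)(3-k)y^2+10kzw^{3k+3}(T_{4k}-2\beta T_{3k+2}). \tag{4.5}$$

We claim that $N<0$. The $y^2$ term is nonpositive and may be dropped.

If $2\le k\le3$, then $w^2\le w^{4-k}$, and (4.4) gives

$$T_{4k}\le T_{3k+3}\le zw^{-3k-2}/(6k+4)+T_{3k+2}.$$

Hence $N\le\{5k-8(k^2-1)\}yw/(3k+2)<0$.

If $1\le k\le2$, convexity and (4.4) give

$$T_{4k}\le(2-k)T_{3k+1}+(k-1)T_{3k+2}\le\tfrac87T_{3k+2}-\frac{2-k}{6k+1}zw^{-3k-1}.$$

Since $8/7<2\beta$ and $10k\ge6k+1$, the last term of (4.5) is strictly less than $-(2-k)yw^2$. The $yw$ term is at most $-(k-1)yw^2$. Finally $w^2-w^{4-k}\le w^2-w^3=yw^2$. These three bounds sum to zero, which proves the claim.

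Thus $\Lambda<-\gamma_k(0)^2B_\rho$ for $s\ne0$, with equality at zero. Lemma 2 gives $\int f^6\Lambda(s_f)<0$. ∎

### 4.3. The running normal

**Theorem 3.** *The rule $\gamma_N$ of the normal family is admissible. For every $f\in\mathcal F$,*

$$R(\gamma_N,f)\le R(s^2,f)-10\int f^2f'^2. \tag{4.6}$$

*Moreover $\sup_{f\in\mathcal F}R(\gamma_N,f)/R(0,f)=4$.*

*Proof.* With $\phi$ the standard normal density,

$$s=z/\phi,\qquad ds/dz=(1+z^2)/\phi,\qquad\gamma_N=(z^2-1)/\phi^2.$$

Here $M=1$, and $q$ is proportional to $|z|e^{z^2}/(1+z^2)^2$, which is unbounded in both tails. So the rule is admissible.

Apply (2.4) with $\gamma=\kappa=s^2$ and $\delta=\phi^{-2}$, for which $\Delta=\frac13z\phi^{-3}+\frac23\int_0^z\phi^{-3}$. With $y=z^2$,

$$\Lambda/(4\pi^2)=(1-\tfrac43y)e^{2y}-\tfrac{20}3ze^{y/2}\int_0^ze^{3t^2/2}\,dt.$$

The first term is at most $e^y\le1+ye^y$. By Jensen's inequality, $z\int_0^ze^{3t^2/2}dt\ge ye^{y/2}$. Since $s^2=2\pi ye^y$, it follows that

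$$\Lambda\le4\pi^2-\tfrac{34}3\pi s^2.$$

Now (2.7) gives (4.6), because $34\pi/3-25>10$.

The ratio is at most four by (4.6), (4.2) and (2.3). For the lower bound, take $f$ proportional to $x_+^\alpha\zeta(x)^2$, with $\zeta$ smooth, compactly supported and equal to one near zero. As $\alpha\downarrow3/2$, both $\int f'^4/f^2$ and $\int f''^2$ diverge at the origin, and their ratio tends to $\lim\alpha^2/(\alpha-1)^2=9$. Now use (4.2) and (4.3) with $\tau=1$. ∎

## 5. Large sample properties

The comparisons above involve the tails of $f$, where pointwise expansions cannot simply be integrated. We now justify (1.1) with no assumption on $f$ beyond membership of $\mathcal F$.

### 5.1. The estimators

Let $K=\phi$. For a location–scale model $f_\theta$, the estimating equations of Hjort and Jones, with weight functions $1$ and $t-x$, are

$$(K_h*f_\theta)(x)=\tilde f(x),\qquad(K_h*f_\theta)'(x)=\tilde f'(x). \tag{5.1}$$

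We define the *running estimator* as $f_{\hat\theta(x)}(x)$, where $\hat\theta(x)$ solves (5.1) with $\hat\sigma\ge h$. If there are several such solutions, we select $(x-\hat\mu,\hat\sigma)$ as a Borel function of $(\tilde f(x),\tilde f'(x))$. If there is none, we use $\tilde f(x)$.

More generally, consider $\hat f=\tilde f-\frac12h^2G_h(\tilde f,\tilde f')$, where the Borel functions $G_h$ satisfy

$$G_h(u,p)\to u_0^3\gamma(-p_0/u_0^2)\quad\text{as }(h,u,p)\to(0,u_0,p_0),\ u_0>0, \tag{5.2}$$

$$|G_h(u,p)|\le C\min(u/h^2,\ u^3+p^2/u)\quad\text{for }u>0. \tag{5.3}$$

Section 7.2 verifies these conditions for the running normal and running beta estimators. Every rule has an estimator of this type, for instance the positive function

$$\hat f=\tilde f\,\bigl[1-\tanh\{\tfrac12h^2\tilde f^2\gamma(s_{\tilde f})\}\bigr].$$

### 5.2. Mean integrated squared error

**Theorem 4.** *Let $f\in\mathcal F$, $K=\phi$ and $h\asymp n^{-1/5}$. If (5.2) and (5.3) hold for a rule $\gamma$, then*

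$$\mathrm E\int(\hat f-f)^2=\tfrac14h^4R(\gamma,f)+(nh)^{-1}\int K^2+o(n^{-4/5}).$$

In particular, for $1\le k\le3$ the running beta estimator has smaller mise than $\tilde f$ for all large $n$. This holds even when both use the bandwidth that is asymptotically best for $\tilde f$.

*Proof.* Write $f_h=K_h*f$, $Y=G_h(\tilde f,\tilde f')$ and $G=f^3\gamma(s_f)$. Then

$$\hat f-f=(\tilde f-f_h)+(f_h-f-\tfrac12h^2G)-\tfrac12h^2(Y-G).$$

The first term is centred, with integrated variance $(nh)^{-1}\int K^2+O(n^{-1})$. The second is nonrandom, and equals $\frac12h^2(f''-G)+o(h^2)$ in $L^2$ by Plancherel's theorem. It remains to prove that $\mathrm E\int(Y-G)^2\to0$.

Put $U_0=\tilde f-f_h$ and $U_1=h(\tilde f'-f_h')$. Both are centred averages of independent terms. The second and fourth powers of $\phi$ and $\phi'$ are bounded by $C\phi$, so

$$\mathrm EU_j^2\le\frac{Cf_h}{nh},\qquad\mathrm EU_j^4\le C\Bigl\{\frac{f_h^2}{(nh)^2}+\frac{f_h}{(nh)^3}\Bigr\}.$$

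Define $Z=h^{-2}(U_0^2+U_1^2)/f_h$ where $nhf_h\ge1$, and $Z=h^{-2}\tilde f$ elsewhere. Since $nh^5\asymp1$, in both regions

$$\mathrm EZ^2\le C\min\{f_h,(nh)^{-1}\}.$$

As $f_h\to f$ in $L^1$, it follows that $\mathrm E\int Z^2\to0$.

Next,

$$|Y|\le C(f_h^3+f_h'^2/f_h+Z).$$

Where $nhf_h<1$ this is the first bound in (5.3). Elsewhere it follows from the second bound if $|U_0|\le f_h/2$. If $|U_0|>f_h/2$ it follows from the first, since then $\tilde f\le6U_0^2/f_h$.

Let $W=f^3+f'^2/f$, which is in $L^2$ by (2.3). The Jensen and Cauchy–Schwarz inequalities give $f_h^3+f_h'^2/f_h\le K_h*W$. Since also $|G|\le CW$,

$$|Y-G|\le\min(|Y-G|,CW)+C|K_h*W-W|+CZ.$$

The last two terms tend to zero in integrated mean square. So does the first, by dominated convergence: (5.2) gives $Y\to G$ in probability wherever $f>0$, and $W=0$ elsewhere. ∎

## 6. Multi-dimensional data

Theorem 2 turns out to be special to the line. In dimension $d\ge2$, fit a spherical model $\sigma^{-d}g((t-\mu)/\sigma)$ to the level and gradient of $f$. With a standard normal product kernel and equal bandwidths, formula (7.2) of Hjort and Jones gives the bias factor $\nabla^2f-G(f,\nabla f)$. Here $\nabla^2$ is the Laplacian and

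$$G(u,p)=u^{1+2/d}\gamma(p/u^{1+1/d}).$$

**Theorem 5.** *Let $d\ge2$. Let $\gamma$ be rotation invariant and twice continuously differentiable on $\mathbb R^d$, with $|\gamma(s)|\le C(1+|s|^2)$. Then*

$$\int\{\nabla^2f-G(f,\nabla f)\}^2\le\int(\nabla^2f)^2 \tag{6.1}$$

*holds for all smooth compactly supported densities if and only if $\gamma\equiv-\lambda$ with $0\le\lambda\le\lambda_d$. Here*

$$\lambda_d=2(1+2/d)\inf_f\frac{\int f^{2/d}|\nabla f|^2}{\int f^{2+4/d}}>0,$$

*the infimum being over the same densities.*

A dominating shape must therefore solve the Lane–Emden equation $\nabla^2g+\lambda g^{1+2/d}=0$ where it is positive. This excludes the normal and all the spherical beta shapes.

*Proof.* Assume (6.1). Choose $f$ with any prescribed positive level and any prescribed gradient at the origin. Let $\zeta\ge0$ be smooth, not identically zero, and supported in a small ball about the origin on which $f>0$. For $i\ne j$ put

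$$V(y)=\cos y_i+\cos y_j+\cos(y_i+y_j).$$

Apply (6.1) to $f+t\varepsilon\zeta(x)\{V(x/\varepsilon)-a_\varepsilon\}$, where $a_\varepsilon\to0$ is chosen to preserve mass. Multiply the difference of the two sides by $\varepsilon$ and let $\varepsilon\downarrow0$. With $\langle\cdot\rangle$ denoting the average over a period in $y$, we get

$$-2t\int\zeta\,\bigl\langle G(f,\nabla f+t\zeta\nabla V)\nabla^2V\bigr\rangle\,dx\le0\quad\text{for all real }t.$$

The averages of $\nabla^2V$, $\nabla V\,\nabla^2V$ and $\partial_iV\partial_jV\,\nabla^2V$ vanish. Those of $(\partial_iV)^2\nabla^2V$ and $(\partial_jV)^2\nabla^2V$ equal $-\frac12$. So the left side is

$$\tfrac12t^3\int\zeta^3(G_{p_ip_i}+G_{p_jp_j})(f,\nabla f)\,dx+o(t^3).$$

As $t$ may have either sign, this integral vanishes. Shrinking the support of $\zeta$ and summing over pairs shows that $\gamma$ is harmonic. Being rotation invariant, it is constant by the mean value property.

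For $\gamma\equiv-\lambda$, the difference of the two sides of (6.1) is $\lambda^2I_0-2\lambda(1+2/d)I_1$, where $I_0=\int f^{2+4/d}$ and $I_1=\int f^{2/d}|\nabla f|^2$. This gives the stated range. Finally, Jensen's inequality under $f$, the $L^1$ Sobolev inequality and Cauchy–Schwarz give, in turn,

$$I_0\le\|f^{2+3/d}\|_{d/(d-1)}\le C\int f^{1+3/d}|\nabla f|\le C(I_0I_1)^{1/2}.$$

Hence $\lambda_d>0$. ∎

## 7. Supplementary results and remarks

### 7.1. Proof of (3.2)

Given $\rho$, put $x(s)=\int_0^s\rho J_\rho^{-1/5}$. This maps $\mathbb R$ strictly increasingly onto an open interval. Define $f(x(s))=J_\rho(s)^{1/5}$ on that interval, and $f=0$ outside it. Since $d(J_\rho^{-1/5})=s\,dx$, the function $f$ is continuously differentiable on the interval, with $s_f(x(s))=s$. It is unimodal and tends to zero at both ends. Changing variables,

$$\int f=\int\rho\le1,\qquad\int f'^4/f^2=\int s^4\rho J_\rho<\infty,\qquad\int f^6\Lambda(s_f)=\int\Lambda\rho J_\rho.$$

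This $f$ need not belong to $\mathcal F$, so we approximate it. The function $r=f^{1/2}$ is bounded and locally absolutely continuous, with $r\in L^2$ and $r'\in L^4$. Cutting off and mollifying gives smooth compactly supported $r_j\ge0$ such that $\int r_j^2\le1$, $r_j\to r$ in $L^{12}$ and $r_j'\to r'$ in $L^4$.

The integrand $f^6\Lambda(s_f)=r^{12}\Lambda(-2r'/r^3)$ is bounded in absolute value by $C(r^{12}+r'^4)$. As a function of $(r,r')$ it is continuous where $r>0$ and at $(0,0)$. Also $r'=0$ almost everywhere on $\{r=0\}$. Dominated convergence along a subsequence shows that the integrals for $r_j^2$ converge to that for $f$.

Finally, add to $r_j^2$ a disjointly supported smooth bump of width $L$ that carries the missing mass. The sum lies in $\mathcal F$, so its integral is nonpositive by assumption. The bump contributes $O(L^{-5})$. Letting $L\to\infty$ and then $j\to\infty$ proves (3.2). ∎

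### 7.2. The running estimators satisfy (5.2) and (5.3)

Write $\eta=h/\sigma\le1$ and $g_\eta=K_\eta*g$. Equations (5.1) read $u=g_\eta(z)/\sigma$ and $p=g_\eta'(z)/\sigma^2$. When they have a solution,

$$G_h(u,p)=2\sigma^{-3}\eta^{-2}\{g_\eta(z)-g(z)\}, \tag{7.1}$$

and otherwise $G_h=0$. Put $\ell_\eta=-g_\eta'/g_\eta$ and $S_\eta=g_\eta^2+\ell_\eta^2$. Condition (5.3) follows from the first and third of the bounds

$$g\le Cg_\eta,\qquad S_\eta\ge c,\qquad|g_\eta-g|\le C\eta^2g_\eta S_\eta, \tag{7.2}$$

which we now prove uniformly in $z$ and $0<\eta\le1$.

For the normal they follow from $S_\eta\ge c(1+z^2)$ and

$$\log(g/g_\eta)=\tfrac12\log(1+\eta^2)-\tfrac12\eta^2z^2/(1+\eta^2).$$

For a beta shape take $z\ge0$. The function $g_\eta$ is symmetric and, as a convolution of log-concave functions, log-concave. So $\ell_\eta$ is nondecreasing. If $z\ge\frac12$, then $g\ge g(z)$ on $[z-1,z]$, whence $g_\eta(z)\ge cg(z)$. If $z\le\frac12$, then $g_\eta(z)\ge g_\eta(\frac12)\ge c$. This proves the first bound.

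Put $r=(1-z)_+$ and $\bar r=\max(r,\eta)$. We claim that $S_\eta\ge c/\bar r^2$, which implies the second bound. First let $z\le1$. Since $g(z+t)\le C(r+|t|)^k$, we have $g_\eta(z)\le C\bar r^k$. Fix a large $A$. If $\bar r\le1/(A+1)$, then $z-A\bar r\ge0$ and

$$g_\eta(z-A\bar r)\ge c(A\bar r)^k\ge e\,g_\eta(z),$$

so $\ell_\eta(z)\ge1/(A\bar r)$. If instead $\bar r>1/(A+1)$, then $g_\eta(z)\ge c$. For $z>1$ we use $\ell_\eta(z)\ge\ell_\eta(1)\ge c/\eta$. The last inequality has just been shown for small $\eta$, and holds for the other $\eta$ by continuity and positivity. This proves the claim.

If $\eta\ge r$, the third bound follows from the claim and the first bound. If $\eta<r$, use

$$|g(z+t)-g(z)-tg'(z)|\le Cg(z)\{(t/r)^2+|t/r|^{k+2}\}.$$

This is Taylor's bound for $|t|\le r/2$, and follows by bounding each term separately otherwise. Integration against $K_\eta(t)$ gives $|g_\eta-g|\le Cg\eta^2/r^2$, which completes (7.2).

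For (5.2), let $(z_0,\sigma_0)$ match the level $u_0$ and slope $p_0$. The map $(z,\sigma)\mapsto(g/\sigma,g'/\sigma^2)$ has Jacobian $\sigma^{-4}(gg''-2g'^2)\ne0$ there. Its smoothed version converges to it in $C^1$ near that point. By the implicit function theorem, a solution with $\sigma\ge h$ exists when $(h,u,p)$ is near $(0,u_0,p_0)$.

Any such solution satisfies $\sigma u\le\max g$ and $\sigma^2(u^2+p^2/u^2)=S_\eta\ge c$. Thus $\sigma$ stays bounded away from zero and infinity, and $\eta\to0$. Since $g_\eta(z)=\sigma u$ and $g_\eta\to g$ uniformly, $z$ stays in a compact subset of $\{g>0\}$. Every limit point matches $u_0$ and $p_0$, so $(z,\sigma)\to(z_0,\sigma_0)$. Then (7.1) tends to $\sigma_0^{-3}g''(z_0)$, as required. ∎

### 7.3. The size of the gain

The improvements are strict at each $f$, but the ratio of risks cannot be bounded away from one. Indeed, (2.4) involves only $f$ and $f'$, while a small rapid oscillation makes both risks arbitrarily large. For regular densities the gain can be considerable. The running biweight has zero risk at its own family, and a coarse numerical quadrature gives $R(\gamma_2,\phi)/R(0,\phi)\approx0.2$.

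Admissibility here is relative to rules, which use only level and slope. Methods that estimate curvature, such as fourth order kernels, change the variance term in (1.1) and fall outside the comparison. The sample size at which Theorem 4 takes effect may depend on $f$.

## 8. Conclusions

Proper density families are usually motivated as local models by their behaviour at large bandwidths. Theorem 1 supplies a reason that operates at small bandwidths: a model of mass greater than one fails to exploit the fact that $f$ has mass one, and can be improved everywhere. On the line, the running biweight and triweight are admissible and improve on the kernel estimator throughout $\mathcal F$. The running normal is admissible and improves on the local log-linear estimator throughout $\mathcal F$. The corresponding questions for four-parameter models, and finite sample comparisons, remain open.
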